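# Optimal Conditional Paths for Flow Matching on Constrained Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching on a constrained domain needs conditional probability paths that stay in the domain, and its Wasserstein guarantee grows exponentially with the Lipschitz constant of the velocity. We determine how small the choice of paths can make this constant. On every bounded connected domain in $\mathbb R^d$, $d\ge2$, the best constant that works for all data at accuracy $\varepsilon$ is the metric entropy of the domain plus its quasihyperbolic depth, up to universal constants and constant rescalings of $\varepsilon$. On the hypercube with error $\sigma$ per coordinate, it is $\Theta(d\log(1/\sigma))$, whereas the usual Gaussian path needs order $d/\sigma^2$. The upper bound comes from a closed-form path built on the Poisson kernel, and assumes no regularity of the data or the boundary. The lower bound is an information inequality that holds for every prior and every family of conditional paths. On the ball it separates conditional flow matching from general continuous normalizing flows, for which a constant $O(\log(d/\varepsilon))$ always suffices.

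## 1 Introduction

A continuous normalizing flow (CNF) generates data by moving prior samples along a learned velocity field (Chen et al., 2018). Flow matching (FM) makes this field easy to train (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023; Liu et al., 2023). One fixes a conditional path from the prior to each possible data point and regresses on its velocity. The regression target is then determined by the data and the chosen paths.

When samples must obey constraints, the paths must obey them too. Following reflected diffusion models (Lou & Ermon, 2023), Xie et al. (2024) introduced reflected flow matching (RFM). They gave conditional paths for convex domains and two planar shapes, and left the design on general domains open. On convex domains they also bounded the squared Wasserstein error by $e^{1+2M}$ times the training loss, where $M$ is the Lipschitz constant of the model. For such a model to be able to fit its target exactly, the paths must produce an $M$-Lipschitz target.

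Existing results control the target for particular paths or particular data. Gaussian paths behave well under regularity assumptions on the data (Benton et al., 2024; Gao et al., 2024; Stéphanovitch, 2026; Gao & Jiao, 2026). For two atoms, however, their time-integrated Lipschitz constant is already of order $\sigma^{-2}$ at final noise level $\sigma$. Mirror flow matching with a Student prior treats convex domains, with a bound of order $(1-T)^{-2}$ at stopping time $T$ (Guan et al., 2025). Straight paths in a convex body give unbounded Lipschitz constants even for uniform data (Mena et al., 2025). Spectral distances handle more general geometries but require simulation (Chen & Lipman, 2024). Closest to our question, Tsimpos et al. (2025) minimize the Lipschitz constant over time schedules for a given transport map, and Chen et al. (2025) minimize an averaged version over schedules of Gaussian interpolants.

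In this work we optimize over all conditional paths, on an arbitrary bounded connected domain and for arbitrary data. The optimum has two terms: one counts the distinguishable data points, and the other measures how hard they are to reach from inside the domain. The construction resolves the design problem of Xie et al. (2024) for this criterion. On every Lipschitz domain, it makes the factor in their Wasserstein bound polynomial in $1/\varepsilon$ for all data. The converse shows that the Lipschitz constant bounds the information that a conditional path carries about its data point. Hence no choice of paths can make that factor subexponential in the dimension for all data on the cube.

## 2 Background

### 2.1 Flow Matching

Suppose that for each data point $y$ the conditional path $p_t(x|y)$ and conditional velocity field $v_t(x|y)$ satisfy

$$\partial_t p_t(x|y)+\nabla\cdot\big(p_t(x|y)v_t(x|y)\big)=0,\qquad p_0(x|y)=p_0(x).\tag{1}$$

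For a data distribution $\mu$, the marginals

$$p_t^\mu(x)=\int p_t(x|y)\,\mu(dy),\qquad v_t^\mu(x)=\frac{\int v_t(x|y)p_t(x|y)\,\mu(dy)}{p_t^\mu(x)}\tag{2}$$

solve the same equation. Up to an additive constant, regressing a model $v_\theta$ on $v_t(x|y)$ has the objective

$$\mathcal L(\theta)=\int_0^1\mathbb E_{p_t^\mu}|v_\theta(x,t)-v^\mu_t(x)|^2\,dt .$$

The standard choice is $p_t(\cdot|y)=\mathcal N(ty,\sigma_t^2I)$ with $\sigma_t=1-(1-\sigma)t$. Take $\mu=\frac12(\delta_a+\delta_{-a})$. The Jacobian $\nabla v_t^\mu(0)$ has eigenvalue $\frac{d}{dt}\big[\log\sigma_t+t^2|a|^2/(2\sigma_t^2)\big]$ along $a$, so

$$\int_0^1\operatorname{Lip}(v_t^\mu)\,dt\ \ge\ \frac{|a|^2}{2\sigma^2}-\log\frac1\sigma .\tag{3}$$

No change of time schedule alters this integral.

### 2.2 Reflected Flow Matching

Throughout, $\Omega\subset\mathbb R^d$ is bounded, open and connected, with $d\ge2$ and diameter $D$. Put $\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$. RFM uses conditional paths supported in $\overline\Omega$ and reflects the sampler at the boundary. For convex $\Omega$ and an $M$-Lipschitz model, the generated law $p_{\theta,1}$ satisfies

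$$W_2^2(p_1^\mu,p_{\theta,1})\le e^{1+2M}\mathcal L(\theta)\tag{4}$$

(Xie et al., 2024, Theorem 3.5). The same bound on $\mathbb R^d$ is Proposition 3 of Albergo & Vanden-Eijnden (2023).

A general domain has no normal vector, so we use a boundary condition that needs none. A field $u_t$ on $\mathbb R^d$ is *confined* if it vanishes outside $\Omega$. Then

$$|u_t(x)|\le \operatorname{Lip}(u_t)\,\rho(x).\tag{5}$$

If $\int\operatorname{Lip}(u_t)\,dt<\infty$, Grönwall's inequality shows that trajectories starting in $\Omega$ never reach the boundary. The reflection term is then zero.

### 2.3 Metric Entropy and Quasihyperbolic Depth

Fix a base point $o\in\Omega$ and a nonempty compact set $S\subset\overline\Omega$ known to contain the data. The main case is $S=\overline\Omega$. Let $N(\varepsilon)$ be the largest size of a subset of $S$ whose pairwise distances exceed $\varepsilon$. The *metric entropy* is $\log N(\varepsilon)$.

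The quasihyperbolic distance $k(x,x')$ is the infimum of $\int ds/\rho$ over curves joining $x$ to $x'$ in $\Omega$. It is attained by a geodesic (Gehring & Osgood, 1979). Define the *depth*

$$K(\varepsilon)=\sup_{y\in S}\ \inf\{k(o,x):x\in\Omega,\ |x-y|\le\varepsilon\},$$

which is finite by compactness. Below, $c$ and $C$ are positive universal constants. In particular, they do not depend on $d$ or $\Omega$.

## 3 Proposed Method

### 3.1 The Design Problem

**Definition 3.1.** A *design* consists of a prior density $p_0$ with $\int p_0|\log p_0|<\infty$ and, for each $y\in S$, a weakly continuous path of probability measures $p_t(\cdot|y)$ and a field $v_t(\cdot|y)$ solving (1) in distributions. We require joint measurability and $\sup_y\int_0^1\mathbb E_{p_t(\cdot|y)}|v_t(\cdot|y)|\,dt<\infty$. The design is *$\varepsilon$-accurate* if $\mathbb E_{p_1(\cdot|y)}|x-y|^2\le\varepsilon^2$ for all $y\in S$.

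Accuracy is equivalent to $W_2(p_1^\mu,\mu)\le\varepsilon$ for all $\mu$ on $S$. The definition includes nonlinear interpolants and interpolants with auxiliary noise. Its one structural requirement is that the paths are chosen without knowing $\mu$.

Equation (2) defines $v_t^\mu$ only $p_t^\mu$-almost everywhere. A *version* is a Borel field $u$ on $[0,1]\times\mathbb R^d$ that agrees with it in this sense for almost every $t$. Set

$$\Lambda=\sup_\mu\ \inf_{u\text{ a version of }v^\mu}\ \int_0^1\operatorname{Lip}(u_t)\,dt ,$$

and define $\Lambda_\Omega\ge\Lambda$ in the same way using confined versions. Let $M^*(\varepsilon)$ be the infimum of $\Lambda_\Omega$ over all $\varepsilon$-accurate designs with prior supported in $B(o,\rho(o)/2)$.

**Theorem 3.2 (Optimal Lipschitz Constant).** For every $\Omega,o,S$ as above and $0<\varepsilon\le D/2$,

$$c\big(\log N(4\varepsilon)+K(2\varepsilon)\big)-C\ \le\ M^*(\varepsilon)\ \le\ C\Big(\log N(\varepsilon/2)+K(\varepsilon/8)+\log\frac D\varepsilon\Big).\tag{6}$$

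The upper bound also holds uniformly in time: there is an $\varepsilon$-accurate design for which every $v^\mu$ has a confined version whose Lipschitz constant is at most the right side of (6) at every $t$.

If $S=\overline\Omega$, connectedness gives $N(\varepsilon/2)\ge D/\varepsilon$, and the last term in (6) can be dropped.

### 3.2 Lower Bounds for Every Design

The first obstruction involves neither the boundary nor the location of the prior. It therefore applies to unconstrained FM as well.

**Theorem 3.3 (Information Bound).** Take any design. Let $Y$ have finite support in $S$, and given $Y$ let $X_1\sim p_1(\cdot|Y)$. Then the mutual information satisfies
$$I(Y;X_1)\le C\Lambda .$$

Entropy changes at the rate $\mathbb E\,\nabla\cdot v$, which immediately gives $I\le2d\Lambda$. The content of the theorem is that the factor $d$ can be removed. To see why, consider two atoms with posterior weights $\lambda$ and $1-\lambda$ at $x$. For smooth paths,

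$$\nabla v^\mu=\lambda\nabla v_1+(1-\lambda)\nabla v_2+\lambda(1-\lambda)\,(v_1-v_2)\otimes\nabla\log(p_1/p_2).$$

The expected trace of the last term is the rate of information gain. This term has rank one, so its trace is at most its operator norm. The difficulty is to expose such terms at all times with a single data distribution. We do this by adding random atoms with geometrically decreasing weights (see Appendix A.1 for the proof). For Gaussian paths, the underlying identities are the posterior covariance formula (Benton et al., 2024; Gao et al., 2024) and the I-MMSE relation (Guo et al., 2005).

The second obstruction is geometric.

**Proposition 3.4.** Suppose an $\varepsilon$-accurate design has a prior on $\Omega$, and let $k_0$ be a median of $k(o,\cdot)$ under the prior. Then $\Lambda_\Omega\ge K(2\varepsilon)-k_0$.

*Proof.* Fix $y\in S$ and a confined version $u$ of $v^{\delta_y}$ with $\int\operatorname{Lip}(u_t)dt<\infty$. Its flow carries $p_0$ to $p_1(\cdot|y)$. With probability at least $3/4$ a trajectory ends within $2\varepsilon$ of $y$, so some such trajectory starts in $\{k(o,\cdot)\le k_0\}$. By (5), its quasihyperbolic length is at most $\int\operatorname{Lip}(u_t)dt$. ∎

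### 3.3 Construction of the Conditional Paths

The construction has two stages. The first sorts the prior onto points of a circle. The second carries those points to their destinations.

**Sorting.** Write $x=(w,z)\in\mathbb C\times\mathbb R^{d-2}$, and let $\mathbb T$ be the unit circle in the plane $z=0$. For $|w|<1$, $\zeta\in\mathbb T$ and $\tau\ge0$, put

$$b=1-|w|^2,\qquad P(w,\zeta)=\frac{b}{|w-\zeta|^2},\qquad q_\tau(w)=\frac{e^{-\tau}(1+b)}{2\pi b^{3/2}}\,\mathbf 1\{b>b_\tau\},$$

where $b_\tau\in(0,1)$ solves $(1-b_\tau)/\sqrt{b_\tau}=e^\tau$. For $-1\le\tau<0$, the conditional density and velocity of $w$ are

$$p_\tau=q_0\,\big[1+(1+\tau)(P-1)\big],\qquad v_\tau=\frac{2iw\,\arg(1-w\bar\zeta)}{1+(1+\tau)(P-1)}.\tag{7}$$

For $\tau\ge0$ they are

$$p_\tau=q_\tau P,\qquad v_\tau=\frac{b\,w+b^{3/2}(\sqrt b-\sqrt{b_\tau})_+\nabla_w\log P}{1+b}.\tag{8}$$

Independently, $z$ starts uniform on the unit ball of $\mathbb R^{d-2}$. It rests until $\tau=0$ and then has velocity $-z$.

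**Theorem 3.5 (Poisson Path).** These paths solve the continuity equation and start at $\tau=-1$ from a common bounded density supported in $B(0,2)$. For every distribution of $\zeta$ on $\mathbb T$, the marginal velocity has a version that vanishes outside $B(0,4)$ and is $C$-Lipschitz at every time. Moreover, for $T\ge0$,
$$\mathbb E\big[|X_T-\zeta|^2\mid\zeta\big]\le3e^{-T}.$$

The proof is in Appendix A.2. Every mixture of Poisson kernels is a positive harmonic function, so Harnack's inequality controls all data distributions at once. The factor $P$ is modeled on Doob's conditioning of Brownian motion on its exit point. Xu et al. (2022) earlier used Poisson kernels for generative modeling, in a half-space with one extra dimension.

> **Algorithm 1: Drawing a training pair at time $\tau$ for a given $\zeta$**
>
> 1. Draw $\Gamma$ uniformly from $(0,e^{\tau_+})$. Set $\sqrt b=(\sqrt{\Gamma^2+4}-\Gamma)/2$ and $r=\sqrt{1-b}$.
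> 2. Draw $U$ uniformly from the unit circle. With probability $\min(1,1+\tau)$, set $w=r\zeta(U+r)/(1+rU)$. Otherwise set $w=rU$.
> 3. Draw $z$ uniformly from the ball of radius $e^{-\tau_+}$.
> 4. Return $(w,z)$ and its velocity, using (7) or (8) for $w$.

**Routing.** A *move of cost $L$* is the flow map, over a time interval of length $L$, of a confined field that is $1$-Lipschitz at all times. Such a map is $e^L$-Lipschitz, its inverse has the same cost, and costs add under composition. By a change of time, a confined field with Lipschitz bound $\ell(t)$ gives a move of cost $\int\ell$.

All terms in (6) are unchanged when $\Omega$, $o$, $S$ and $\varepsilon$ are rescaled together. We may therefore assume $o=0$ and $\rho(o)=10$, so that $D\ge20$.

**Theorem 3.6 (Routing).** Let $y_1,\dots,y_N\in\Omega$ have pairwise distances at least $\eta\in(0,D]$, and suppose $k(o,y_i)\le K$ for all $i$. After a rotation of coordinates, there are $\zeta_1,\dots,\zeta_N\in\mathbb T$ and a move $\Psi$ with $\Psi(\zeta_i)=y_i$ for all $i$, whose cost is at most
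$$C\big(1+K+\log N+\log(D/\eta)\big).$$

All $N$ points travel simultaneously, which is why the terms add (see Appendix A.3 for the proof).

*Proof of Theorem 3.2.* For the lower bound, let $Y$ be uniform on $N(4\varepsilon)$ points with pairwise distances above $4\varepsilon$. The point nearest to $X_1$ equals $Y$ with probability at least $3/4$. Fano's inequality gives $I(Y;X_1)\ge\frac34\log N(4\varepsilon)-\log2$. Now combine Theorem 3.3 with Proposition 3.4, noting that $k(o,\cdot)\le\log2$ on $B(o,\rho(o)/2)$.

For the upper bound, take $N=N(\varepsilon/2)$ points of $S$ with pairwise distances above $\varepsilon/2$. Replace each by a point $y_i\in\Omega$ within $\varepsilon/8$ of it, with $k(o,y_i)\le K(\varepsilon/8)+1$. The $y_i$ are $\varepsilon/4$-separated. Every $y\in S$ is within $5\varepsilon/8$ of its nearest point $y_{i(y)}$, with ties broken by index.

Theorem 3.6 gives points $\zeta_i$ and a move $\Psi$ of cost $L$. Given $y$, run the Poisson path towards $\zeta_{i(y)}$ until $T=2L+2\log(D/\varepsilon)$, and then follow the field of $\Psi$. The root mean square distance to $y$ is at most

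$$\tfrac58\varepsilon+e^L\sqrt3\,e^{-T/2}=\tfrac58\varepsilon+\sqrt3\,\varepsilon/D\le\varepsilon .$$

In the first stage, every marginal field has a confined $C$-Lipschitz version by Theorem 3.5. In the second stage, all conditional fields equal the field of $\Psi$, so the marginal field does too. The total duration is $1+T+L$. Rescaling time to $[0,1]$ proves the claim. ∎

The second stage does not depend on the data and need not be learned. Training uses only Algorithm 1, so it is simulation-free.

### 3.4 Sampling Guarantee

**Corollary 3.7.** Use the design above, and let $M$ be the right side of (6). For every $\mu$ on $S$, the class of confined $M$-Lipschitz fields contains a field with zero loss. Every $v_\theta$ in this class satisfies

$$W_2(p_{\theta,1},\mu)\le\varepsilon+e^{M+1/2}\sqrt{\mathcal L(\theta)} .$$

Its trajectories stay in $\Omega$, as do its Euler iterates with step size below $1/M$.

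*Proof.* The first claim is Theorem 3.2, and the last follows from (5). Since no reflection occurs, the bound (4) on $\mathbb R^d$ applies. Add $W_2(p_1^\mu,\mu)\le\varepsilon$. ∎

## 4 Examples and Comparison

In this section $S=\overline\Omega$.

**Example 4.1 (Hypercube).** Let $\Omega=(-1,1)^d$, $o=0$ and $\varepsilon=\sigma\sqrt d$. Volume comparison gives $(c/\sigma)^d\le N(\varepsilon)\le(1+2/\sigma)^d$. The segment from $0$ to $(1-\sigma)y$ gives $K(\varepsilon)\le\sqrt d\log(1/\sigma)$. For $\sigma$ below a universal constant, therefore,

$$c\,d\log(1/\sigma)\le M^*(\varepsilon)\le C\,d\log(1/\sigma).$$

The lower bound holds for all priors and without confinement. By (3), the Gaussian path needs at least $d/(2\sigma^2)-\log(1/\sigma)$.

**Example 4.2 (John Domains).** Suppose each point of $\Omega$ is joined to $o$ by a curve on which $\rho\ge s/J$ at arclength $s$, where $J\ge1$. Every bounded Lipschitz domain has this property for some $J$, whatever its topology, and so does the Koch snowflake. Such a curve has length at most $JD$. Integrating $J/s$ from $\varepsilon/2$ gives $K(\varepsilon)\le J\log(2JD/\varepsilon)$. Hence

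$$M^*(\varepsilon)\le C(d+J)\log(JD/\varepsilon),$$

and the factor $e^M$ in Corollary 3.7 is polynomial in $1/\varepsilon$.

**Example 4.3 (Cusp).** On $\{0<x_1<1,\ |x_2|<x_1^2\}$ we have $\rho\le x_1^2$, so $K(\varepsilon)\ge1/\varepsilon-1/o_1$. Here depth dominates entropy. In general, $M^*(\varepsilon)=O(\log(1/\varepsilon))$ if and only if $K(\varepsilon)=O(\log(1/\varepsilon))$.

The factor $d$ is the price of choosing the paths independently of the data. A CNF built for one given distribution avoids it.

**Theorem 4.4 (Separation).** Let $\Omega$ be the unit ball, let the prior be uniform on $B(0,1/2)$, and let $\varepsilon$ be below a universal constant.

1. For every $\mu$ on $\overline\Omega$, some move of cost at most $C\log(d/\varepsilon)$ carries the prior to within $\varepsilon$ of $\mu$ in $W_2$.
2. Every $\varepsilon$-accurate design has $\Lambda\ge c\,d\log(1/\varepsilon)$.

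Part 1 combines a smoothed Brenier map with the rescheduling idea of Tsimpos et al. (2025). The proof is in Appendix A.4.

## 5 Conclusion

We determined the smallest Lipschitz constant that conditional flow matching can guarantee on a bounded connected domain. Up to universal constants, it is metric entropy plus quasihyperbolic depth. On Lipschitz domains, a suitable path reduces the dependence on accuracy to a logarithm for all data. On the cube and the ball, no path removes the linear dependence on dimension.

**Limitations.** The lower bounds concern worst-case data and the two-sided Lipschitz constant. They do not show that a trained sampler is unstable, and we do not know whether the factor $d$ is needed for one-sided constants. Couplings that depend on the data, such as minibatch optimal transport, are not designs in our sense. The depth term relies on confinement and may be smaller for fields that slide along a smooth boundary. Finally, the construction is tuned to the Lipschitz constant. It stores a quantized data point in one high-precision angle, and its routing field may have size exponential in $d$. We make no claim about its empirical performance.

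## A Theoretical Results

We write $\|\cdot\|$ for the operator norm. The cutoff $\chi$ equals $1$ on $[0,1/2]$, equals $0$ on $[1,\infty)$, and is linear in between.

### A.1 Proof of Theorem 3.3

We use the classical theory of the continuity equation (Ambrosio et al., 2008, Section 8.1; Ambrosio & Crippa, 2014). Suppose a weakly continuous probability path $p_t$ solves it with a field $u_t$ such that $\int\operatorname{Lip}(u_t)dt$ and $\int\mathbb E_{p_t}|u_t|dt$ are finite. Then $p_t$ is the image of $p_0$ under the bi-Lipschitz flow of $u$. Along almost every trajectory, the log-Jacobian of the flow is the integral of $\nabla\cdot u_t$. In our setting $p_t$ therefore has a density, and its differential entropy satisfies

$$h(p_1)-h(p_0)=\int_0^1\!\!\int p_t\,\nabla\cdot u_t\,dx\,dt.\tag{9}$$

**Step 1: a random data distribution.** Assume $\Lambda<\infty$. Label the values of $Y$ by indices $i$, and write its law as $m=\sum_i m_i\delta_i$ with $m_i>0$. Choose $n$ with $2^n\ge\max_i1/m_i$. Draw independently

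- $Y_0,\dots,Y_n$ from $m$;
- $\xi_0,\dots,\xi_n$ uniformly from $\{0,1,2\}$;
- $\vartheta$ uniformly from $\{1,2,3\}$.

Define the random measure

$$\boldsymbol\nu=m+\vartheta\sum_{l=0}^n\xi_l\,2^{-l}\delta_{Y_l}.\tag{10}$$

We use (2) also for unnormalized measures $\nu$. Normalizing does not change $v^\nu$.

Let $\mathcal F$ be the finite family consisting of $m$, all $\delta_i$, all $\delta_i+\delta_j$, and all values of $\boldsymbol\nu$. Fix $\Lambda'>\Lambda$. For each $\nu\in\mathcal F$ choose a version $v^\nu$ such that $\ell_t(\nu)=\operatorname{Lip}(v_t^\nu)$ has integral at most $\Lambda'$. Write $(p_i,v_i)$ for the path and field of $\delta_i$, and $(\bar p,\bar v)$ for those of $m$. All these paths start from $p_0$, so (9) gives

$$I(Y;X_1)=\int_0^1\mathcal I_t\,dt,\qquad \mathcal I_t=\sum_i m_i\int p_i\,(\nabla\cdot\bar v-\nabla\cdot v_i)\,dx.\tag{11}$$

We will show that, for almost every $t$,

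$$\mathcal I_t\le C\,\mathbb E\,\ell_t(\boldsymbol\nu)+\ell_t(m)+\sum_i m_i\ell_t(\delta_i).\tag{12}$$

The law of $\boldsymbol\nu$ does not depend on $t$. Integrating (12) thus gives $I(Y;X_1)\le(C+2)\Lambda'$, which proves the theorem. From now on, fix a time at which all the chosen fields are Lipschitz and satisfy (2) almost everywhere, and omit it from the notation.

**Step 2: the Jacobian of a mixture.** We claim that for almost every $x$ there are vectors $s_i$ such that, for all $\nu\in\mathcal F$ with $p^\nu(x)>0$,

$$(p^\nu)^2\,\nabla v^\nu=Q(\nu):=\sum_{i,j}\nu_i\nu_j\,p_ip_j\,\big[\nabla v_i+v_i\otimes(s_i-s_j)\big].\tag{13}$$

For smooth densities this is the quotient rule, with $s_i=\nabla\log p_i$.

In general, split $\{\bar p>0\}$ into finitely many measurable sets $E$. On each, the set $\mathcal A=\{i:p_i>0\}$ and the pattern of equalities among the vectors $v_i(x)$ are constant. Remove a null set so that (2) holds throughout $E$. Almost every $x\in E$ is a density point of $E$ at which all the chosen fields are differentiable. At such a point, derivatives along $E$ are unique and obey the usual rules.

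If all $v_i$ with $i\in\mathcal A$ coincide on $E$, then $v^\nu$ coincides with them whenever $p^\nu>0$. So (13) holds with $s_i=0$.

Otherwise, for $i,j\in\mathcal A$ with $v_i\ne v_j$, we have on $E$

$$\frac{p_i}{p_i+p_j}=\frac{(v^{\delta_i+\delta_j}-v_j)\cdot(v_i-v_j)}{|v_i-v_j|^2}.$$

Hence $\log(p_i/p_j)$ is differentiable along $E$ at $x$. Any two indices in $\mathcal A$ are linked by at most two such pairs. Fix $i_0\in\mathcal A$. Let $s_i$ be the gradient of $\log(p_i/p_{i_0})$ along $E$ for $i\in\mathcal A$, and let $s_i=0$ otherwise. The quotient rule gives (13). Call the points obtained in these two cases *good*.

At a good point, put $\pi_i=m_ip_i/\bar p$ and $\bar s=\sum_i\pi_is_i$, and define

$$B_i=(v_i-\bar v)\otimes(s_i-\bar s),\qquad A_i=\nabla\bar v+\nabla v_i+B_i .$$

Taking $\nu=m$ in (13) gives

$$\nabla\bar v=\sum_j\pi_j(\nabla v_j+B_j).\tag{14}$$

Differentiating the quadratic form $Q$ and using (14) gives

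$$\frac{d}{da}Q(m+a\delta_i)\Big|_{a=0}=\bar p\,p_i\sum_j\pi_j\big[\nabla v_i+\nabla v_j+(v_i-v_j)\otimes(s_i-s_j)\big]=\bar p\,p_iA_i.\tag{15}$$

By (11) and (14), $\mathcal I=\int\sum_i m_ip_i\operatorname{tr}B_i\,dx$. Since $B_i$ has rank at most one, $\operatorname{tr}B_i\le\|B_i\|$. Therefore

$$\mathcal I\le\sum_im_i\int p_i\|A_i\|\,dx+\ell(m)+\sum_im_i\ell(\delta_i).\tag{16}$$

**Step 3: the random measure detects the $A_i$.** Let $\psi(u)=u/(1+u)^2$. For each $i$, choose any level $l(i)\in\{0,\dots,n\}$ and any good point $x_i$. Set

$$u_i=2^{-l(i)}\,\frac{p_i(x_i)}{\bar p(x_i)},\qquad g_i=\psi(u_i)\,\|A_i(x_i)\|.$$

We claim that

$$\sum_im_ig_i\le C\,\mathbb E\,\ell(\boldsymbol\nu).\tag{17}$$

Let $R$ be the number of levels $l$ with $l(Y_l)=l$. Equivalently, $R=\sum_i\mathbf 1\{Y_{l(i)}=i\}$. Thus $\mathbb ER=1$, and

$$\mathbb E\,\ell(\boldsymbol\nu)\ge\sum_im_i\,\mathbb E\big[\ell(\boldsymbol\nu)/R\ \big|\ Y_{l(i)}=i\big].\tag{18}$$

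Fix $i$, condition on $Y_{l(i)}=i$, and evaluate everything at $x_i$. Put $\nu'=\sum_{l\ne l(i)}\xi_l2^{-l}\delta_{Y_l}$. The conditional mean of $R-1$ is at most $1$, and that of $p^{\nu'}$ is at most $2\bar p$. By Markov's inequality, with probability at least $1/2$,

$$R\le4\quad\text{and}\quad p^{\nu'}\le8\bar p .$$

This event depends only on the variables $(Y_l,\xi_l)$ with $l\neq l(i)$. Fix their values in it, and consider

$$F(a,a')=Q\big(m+a\,2^{-l(i)}\delta_i+a'\nu'\big).$$

This is a matrix-valued polynomial of degree at most two. The nine equally likely values of $(\xi_{l(i)},\vartheta)$ correspond to the points $(a,a')=(\vartheta\xi_{l(i)},\vartheta)$. Three of them lie on each of three parallel lines, so a quadratic polynomial vanishing at all nine is zero. Consequently $\partial_aF(0,0)$ is a linear combination of the nine values of $F$, with universal coefficients.

At each of the nine points, $p^{\boldsymbol\nu}\le(1+6u_i+24)\bar p$. So (13) gives

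$$\|F\|\le625\,(1+u_i)^2\,\bar p^{\,2}\,\ell(\boldsymbol\nu).$$

By (15), $\partial_aF(0,0)=u_i\,\bar p^{\,2}A_i$. It follows that $g_i$ is at most $C$ times the average of $\ell(\boldsymbol\nu)$ over the nine points. The conditional expectation in (18) is therefore at least $g_i/(8C)$, which proves (17).

**Step 4: conclusion.** Let $G_i$ be the supremum of $g_i$ over all choices of $l(i)$ and $x_i$. These choices are made separately for each $i$, so (17) gives $\sum_im_iG_i\le C\,\mathbb E\,\ell(\boldsymbol\nu)$.

We always have $p_i/\bar p\le1/m_i\le2^n$. At a good point with $p_i\ge\bar p$, some level puts $2^{-l}p_i/\bar p$ in $[1,2)$, where $\psi\ge2/9$. There $\|A_i\|\le5G_i$. At a good point with $p_i<\bar p$, level $0$ gives $p_i\|A_i\|\le4\bar pG_i$. Thus $\int p_i\|A_i\|dx\le9G_i$, and (16) yields (12). ∎

### A.2 Proof of Theorem 3.5

We first treat the variable $w$. The kernel $P(\cdot,\zeta)$ is positive and harmonic on the unit disc, with mean $1$ on each centered circle. For any law of $\zeta$, the mixture $H=\mathbb E_\zeta P(\cdot,\zeta)$ has the same properties.

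**The radial law.** Put $\Gamma(w)=|w|^2/\sqrt b$. Its derivative with respect to $|w|^2$ is $(1+b)/(2b^{3/2})$. Hence $q_\tau$ is the rotation-invariant probability density under which $\Gamma$ is uniform on $(0,e^\tau)$. In particular, the densities in (7) and (8) have mass one, and they agree at $\tau=0$.

Let $a(w)=bw/(1+b)$. Then $a\cdot\nabla\Gamma=\Gamma$, so the flow of $a$ multiplies $\Gamma$ by $e^\tau$. This gives

$$\partial_\tau q_\tau+\nabla\cdot(q_\tau a)=0 .$$

The function $\kappa_\tau=e^{-\tau}(\sqrt b-\sqrt{b_\tau})_+/(2\pi)$ is Lipschitz, has compact support in the disc, and satisfies $\nabla\kappa_\tau=-q_\tau a$ almost everywhere.

**Times $\tau\ge0$.** The flux in (8) is $q_\tau Pa+\kappa_\tau\nabla P$. In distributions,

$$\partial_\tau(q_\tau P)+\nabla\cdot(q_\tau Pa+\kappa_\tau\nabla P)=(q_\tau a+\nabla\kappa_\tau)\cdot\nabla P+\kappa_\tau\Delta P=0 .$$

Density and flux are both linear in $P$. A version of the marginal velocity is therefore

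$$u=a+g_\tau\nabla\log H,\qquad g_\tau=\frac{b^{3/2}(\sqrt b-\sqrt{b_\tau})_+}{1+b}.$$

Here $0\le g_\tau\le b^2$ and $|\nabla g_\tau|\le Cb$. Apply Harnack's inequality and the interior derivative estimates on the disc of radius $(1-|w|)/2$ about $w$. They give

$$|\nabla\log H|\le C/b,\qquad\|\nabla^2\log H\|\le C/b^2 .$$

Thus $|u|\le Cb$ and $\|\nabla u\|\le C$. Extended by zero, $u$ is $C$-Lipschitz on the plane.

**Times $\tau<0$.** Put $\Theta=2\arg(1-w\bar\zeta)$, with the principal branch, and let $\varphi$ be the polar angle of $w$. Then

$$\partial_\varphi\Theta=-2\operatorname{Re}\frac{w\bar\zeta}{1-w\bar\zeta}=1-P .$$

The flux in (7) is $q_0\Theta\,iw$. Since $q_0$ is radial, its divergence is $q_0(1-P)=-\partial_\tau p_\tau$, as required. The marginal velocity is

$$\frac{iw\,\mathbb E_\zeta\Theta}{1+(1+\tau)(H-1)} .$$

The density $q_0$ is bounded and supported in $|w|^2\le(\sqrt5-1)/2$, hence in $|w|\le0.8$. On $|w|\le0.9$, the functions $P$ and $\Theta$ and their gradients are uniformly bounded, and $P\ge1/19$. Cutting off between radii $0.8$ and $0.9$ gives a bounded $C$-Lipschitz version.

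**The remaining coordinates and the error.** Append the velocity of $z$ and multiply the full field by $\chi(|x|/4)$. All paths lie in $B(0,2)$, so this gives a $C$-Lipschitz version that vanishes outside $B(0,4)$. Since $b\le\min(1,\Gamma^{-2})$,

$$\int|w-\zeta|^2q_TP\,dw=\int b\,q_T\,dw\le e^{-T}\int_0^\infty\min(1,s^{-2})\,ds=2e^{-T}.$$

The variable $z$ contributes at most $e^{-2T}$. ∎

### A.3 Proof of Theorem 3.6

We first gather the points $y_i$ near $o$, merging nearby points into clusters as they travel.

Put $\gamma=10^{-4}$. A *scale* is a $\gamma$-Lipschitz function $r$ on $\Omega$ with $0<r\le\gamma\rho$. An *$r$-packing* is a finite set $Z\subset\Omega$ with $|z-z'|\ge r(z)+r(z')$ for all distinct $z,z'\in Z$.

**Lemma A.1.** Let $Z$ be an $r$-packing, and let $f:Z\to\Omega$ satisfy $|f(z)-z|\le20r(z)$. There is a move of cost $C$ that maps $B(z,r(z)/2)$ into $B(f(z),r(z)/3)$ for every $z\in Z$.

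*Proof.* Put $\beta=10^{-8}$. We choose endpoints $e_z\in B(f(z),r(z)/4)$ one at a time, so that the paths $c_z(t)=(1-t)z+te_z$ satisfy

$$|c_z(t)-c_{z'}(t)|\ge2\beta\big(r(z)+r(z')\big)\qquad(z\ne z',\ 0\le t\le1).\tag{19}$$

Write $r=r(z)$ and $r'=r(z')$. Since $|e_z-z|\le21r$, condition (19) is automatic unless $|z-z'|\le22(r+r')$. In that case call $z'$ a neighbor of $z$. For a neighbor, the Lipschitz bound on the scale gives $r/2\le r'\le2r$. The balls $B(z',r')$ of the neighbors are disjoint and lie in $B(z,68r)$. So there are at most $136^d$ neighbors.

Suppose $e_{z'}$ has already been chosen for a neighbor $z'$. We have $|c_z(t)-c_{z'}(t)|\ge(1-21t)(r+r')$, so (19) can fail only when $t\ge1/22$. Also,

$$c_z(t)-c_{z'}(t)=t(e_z-e_{z'})+(1-t)(z-z').$$

Dividing by $t$ shows that a failure puts $e_z$ within $132\beta r$ of the line $e_{z'}+\mathbb R(z-z')$.

A tube of radius $s$ about a line covers at most a fraction $d\,s^{d-1}$ of a unit ball. Indeed, the intersection has volume at most $2\omega_{d-1}s^{d-1}$, where $\omega_j$ is the volume of the unit ball in $\mathbb R^j$, and an inscribed double cone gives $\omega_d\ge2\omega_{d-1}/d$. The forbidden fraction of $B(f(z),r/4)$ is therefore at most

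$$136^d\,d\,(528\beta)^{d-1}\le(2\cdot136^2\cdot528\,\beta)^{d-1}<1,$$

where we used $d\ge2$. A valid $e_z$ exists.

Now run the field
$$-\sum_z\chi\big(|x-z|/r(z)\big)(x-z)$$
for time $\log(1/(2\beta))$. It shrinks $B(z,r(z)/2)$ to $B(z,\beta r(z))$. Then run
$$\sum_z\chi\Big(\frac{|x-c_z(t)|}{2\beta r(z)}\Big)(e_z-z)$$
for $0\le t\le1$. It translates that ball to $B(e_z,\beta r(z))\subset B(f(z),r(z)/3)$.

In both sums the terms are $C$-Lipschitz and vanish outside disjoint open balls contained in $\Omega$. Both fields are therefore confined and $C$-Lipschitz. ∎

**Gathering.** Put $r_j=\gamma\min(\rho,2^j\eta)$ and $j_0=\lceil\log_2(D/\eta)\rceil$. Then $r_j\le r_{j+1}\le2r_j$, and $r_j=\gamma\rho$ for $j\ge j_0$. The set $Z_0=\{y_1,\dots,y_N\}$ is an $r_0$-packing.

Given an $r_j$-packing $Z_j$, assign to each $z\in Z_j$ a point $\hat z$ as follows.

- If $j<j_0$, let $\hat z=z$.
- If $j\ge j_0$ and $|z-o|\le10r_j(z)$, let $\hat z=o$.
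- Otherwise, let $\hat z$ be the first point at Euclidean distance $10r_j(z)$ from $z$ on a quasihyperbolic geodesic from $z$ to $o$.

Let $Z_{j+1}$ be a maximal $r_{j+1}$-packing among the points $\hat z$. By maximality, each $z$ has some $f(z)\in Z_{j+1}$ with

$$|f(z)-\hat z|\le\frac{2r_{j+1}(\hat z)}{1-\gamma}\le5r_j(z).$$

In particular, $|f(z)-z|\le15r_j(z)$ and $r_j(z)/3\le r_{j+1}(f(z))/2$. Apply Lemma A.1 at each step. By induction, after $j$ steps the images of all the $y_i$ lie in $\bigcup_{z\in Z_j}B(z,r_j(z)/2)$.

Within distance $15r_j(z)$ of $z$, the ratio $\rho/\rho(z)$ lies in $[1-15\gamma,1+15\gamma]$. Hence $k(\hat z,f(z))\le6\gamma$. In the third case above we also have $k(o,\hat z)\le k(o,z)-9\gamma$. So $K_j=\max_{z\in Z_j}k(o,z)$ satisfies

$$K_{j+1}\le K_j+6\gamma\quad(j<j_0),\qquad K_{j+1}\le\max(K_j-3\gamma,\,6\gamma)\quad(j\ge j_0).$$

After at most $C(1+K+j_0)$ steps, $K_j\le6\gamma$. We obtain a move $\Phi$ of cost $L_1\le C(1+K+j_0)$ such that the points $a_i=\Phi(y_i)$ satisfy $k(o,a_i)\le7\gamma$.

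Since $\rho$ is $1$-Lipschitz, $|x-o|\le\rho(o)(e^{k(o,x)}-1)$ for all $x\in\Omega$. Thus $|a_i|<1$. Since $\Phi^{-1}$ is $e^{L_1}$-Lipschitz, $|a_i-a_j|\ge\eta e^{-L_1}$ for $i\neq j$.

**From the circle to the gathered points.** We steer all points using one separating coordinate, as in simultaneous control of neural ODEs (Ruiz-Balet & Zuazua, 2023). A contraction beforehand makes the cost logarithmic.

Let $V$ be a standard Gaussian vector in a subspace of dimension $\min(N,d)$ that contains the $a_i$. A union bound shows that, with probability at least $1/4$, we have $|V|\le2\sqrt N$ and $|V\cdot(a_i-a_j)|\ge|a_i-a_j|/N^2$ for all pairs. Rotate so that such a $V$ points along the first axis. The first coordinates $\alpha_i$ of the $a_i$ are then $\eta e^{-L_1}/(2N^3)$-separated. Put

$$\zeta_i=\big(\alpha_i,\sqrt{1-\alpha_i^2},0,\dots,0\big)\in\mathbb T .$$

Let $g:\mathbb R\to\mathbb R^d$ be the piecewise linear interpolant of $g(\alpha_i)=a_i-\zeta_i$, constant beyond the extreme nodes. Its first coordinate vanishes, $|g|\le2$, and

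$$\operatorname{Lip}(g)\le\lambda:=\max\big(1,\,8N^3e^{L_1}/\eta\big).$$

Write $x^\perp=(0,x_2,\dots,x_d)$. Run the field $-x^\perp$ for time $\log\lambda$, then $g(x_1)/\lambda$ for time $1$, and then $x^\perp$ for time $\log\lambda$. The composition is $x\mapsto x+g(x_1)$. It sends $\zeta_i$ to $a_i$ along a trajectory in the closed unit ball.

Multiplying these three fields by $\chi(|x|/4)$ preserves those trajectories and makes the fields confined and $C$-Lipschitz. This gives a move of cost $C(1+\log\lambda)$. Let $\Psi$ be this move followed by $\Phi^{-1}$. Since $D\ge20$, we have $\log\lambda\le C(1+\log N+L_1+\log(D/\eta))$, and the stated cost follows. ∎

### A.4 Proof of Theorem 4.4

Part 2 follows from Theorem 3.3 and Fano's inequality, as in the proof of Theorem 3.2, because $N(4\varepsilon)\ge(4\varepsilon)^{-d}$.

For part 1, Brenier's theorem (Brenier, 1991) gives a convex $1$-Lipschitz function $\phi$ on $\mathbb R^d$ such that $F=\nabla\phi$ carries $p_0$ to $\mu$. We first show that

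$$\mathbb E_{p_0}|F(x+u)-F(x)|\le6d\,|u|\qquad(u\in\mathbb R^d).\tag{20}$$

By mollification we may assume that $\phi$ is smooth. Convexity gives $\|\nabla^2\phi\|\le\Delta\phi$. By the divergence theorem, the integral of $\Delta\phi$ over $B(0,\frac12+|u|)$ is at most the area of its boundary. The left side of (20) is thus at most $2d|u|(1+2|u|)^{d-1}$, which suffices when $|u|\le1/(2d)$. For larger $u$, use $|F|\le1$.

Let $F_h$ be the convolution of $F$ with $\mathcal N(0,h^2I)$, where $h=\varepsilon^2/(48d^{3/2})$. Then $|F_h|\le1$, and $\nabla F_h$ is symmetric with eigenvalues in $[0,1/h]$. By (20),

$$\mathbb E_{p_0}|F_h-F|^2\le2\,\mathbb E_{p_0}|F_h-F|\le12d^{3/2}h=\varepsilon^2/4 .$$

For $0\le s\le1-\varepsilon/4$, put $X_s(x)=(1-s)x+sF_h(x)$. This is the gradient of a smooth strongly convex function, hence a diffeomorphism of $\mathbb R^d$. At the final time it is within $\varepsilon/2$ of $F_h$ on the support of $p_0$. It therefore carries $p_0$ to within $\varepsilon$ of $\mu$.

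The velocity is $u_s=(F_h-\mathrm{id})\circ X_s^{-1}$. Its Jacobian is symmetric, with eigenvalues $(\lambda-1)/(1-s+s\lambda)$ for $\lambda\in[0,1/h]$. So

$$\operatorname{Lip}(u_s)\le\frac1{1-s}+\frac1{s+h}.$$

On $X_s(B(0,1/2))$ we have $|u_s|\le3/2$ and $\rho\ge(1-s)/2$. Project the values of $u_s$ onto the ball of radius $3/2$, and multiply by $\min(1,2\rho/(1-s))$. The resulting field is confined and has the same trajectories from the support of $p_0$. Its Lipschitz constant is at most $4/(1-s)+1/(s+h)$. Integrating in $s$ gives a move of cost at most

$$4\log(4/\varepsilon)+\log(1+1/h)\le C\log(d/\varepsilon).\qquad∎$$
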